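# Θ(log log s) Worst-Case Locality for Insertions into Polynomially Compressed s-Sparse Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary sequence of length $n$ with at most $s$ ones can be stored in $O(sn^{\varepsilon})$ bits so that any symbol is decoded with a constant number of bit probes. This paper determines the number of probes needed when the ones arrive one at a time. For deterministic data structures of $m$ bits, where $sn^{\alpha}\le m\le n^{1-\alpha}$ and $\alpha>0$ is fixed, the optimal worst-case cost of insertion and decoding is $\Theta(\log\log s)$. The converse needs no assumption on adaptivity, history dependence or degrees. It applies to the insertion cost alone, even if decoding may probe $2^{\sqrt{\log n}}$ bits.

The result extends to Bernoulli($p$) sources with $2^{-\sqrt{\log n}}\le p\le 1/\log n$. For deterministic schemes of rate $p^{\alpha}$, $0<\alpha<1$, with polynomially small error probability, the optimal worst-case locality of decoding and update is $\Theta(\log\log\log n)$.

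## I. Introduction

Consider a binary sequence $x^n$ that is initially zero and in which up to $s$ symbols are set to one, one after another. We wish to maintain it in a memory of $m\ll n$ one-bit cells. An $(n,s,m)$ *data structure* consists of an initial memory content and two deterministic algorithms:

- **Local decoder:** Given $i\in[n]$, it reads at most $d$ cells, possibly adaptively, and outputs a bit.
- **Local updater:** Given $i$ with $x_i=0$, it records that $x_i$ is now one, using at most $u$ adaptive reads and writes. We call this an *insertion*.

After any sequence of at most $s$ insertions, the decoder must output $x_i$ for every $i$. Computation is free, but nothing outside the memory is retained between operations. We assume $d,u\ge1$ and call $\max(d,u)$ the *locality*. Logarithms are to base two.

If the sequence never changes, constant locality is possible. Buhrman, Miltersen, Radhakrishnan and Venkatesh [3] achieve $m=O(sn^{\varepsilon})$ with $d=O(1/\varepsilon)$. Mazumdar, Chandar and Wornell [4] used a structure from [3] to store the residual errors of a block code, and obtained compression with constant local decoding.

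To support updates, Vatedka, Chandar and Tchamkerten [1] replaced that structure by a dynamic one that uses $O(\log b)$ probes on sparse sequences of length $b$. This gave entropy-achieving compression with locality $O(\log\log n)$. Their converse assumes, among other things, that the codeword is a function of the current message and that the encoding and decoding graphs have balanced degrees. They conjectured that these two assumptions can be dropped.

This raises a basic question: what does it cost to make the structure of [3] updatable, if no such assumptions are made? We answer it for insertions whenever the compression ratio is polynomial. The cost is $\Theta(\log\log s)$.

### A. Prior work

Local decoding alone was studied in [4], [6], and update efficiency alone in [5]. Vatedka and Tchamkerten [2] showed that both costs can be constant on average, and asked about the worst case.

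Lower bounds for dynamic dictionaries with $\Theta(\log n)$-bit words are known when the space is close to the information-theoretic minimum [9], and for deterministic structures of nearly linear space [7], [8]. They give only a constant in our range of $m$, where a trie needs a constant number of word probes.

We borrow several ideas. Sunflower arguments were used for dynamic bit-probe bounds by Frandsen, Miltersen and Skyum [10]. Lemma 4 is a variant of Füredi's homogeneous subfamily lemma [11]. Preparing many copies of a process so that a transition can be replayed is akin to the copycat arguments of parameterized verification [12].

Our construction combines the naming technique of [16] with greedy allocation [13] on an expander [14], analyzed by witness trees [15]. Greedy allocation also underlies the short pointers of [17].

## II. Contributions

Two relaxations of the model make the problem easy.

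*1) Unrestricted decoding.* If the decoder may read the whole memory, we can store the syndrome of $x^n$ under a parity-check matrix of constant column weight. An insertion then flips a constant number of cells. Some bound on $d$ is therefore needed.

*2) Randomized decoding errors.* If each query may err with probability $n^{-c}$ over a random hash function, a Bloom filter [18] of $O(sn^{\varepsilon})$ bits has constant locality.

Our main result is the following converse.

**Theorem 1.** *There is an absolute constant $C$ such that every $(n,s,m)$ data structure satisfies, with $K=2^u$,*
$$s<2^{K^2+K}\qquad\text{or}\qquad \log\frac nm\le CK^2\,(K^2+\log d).$$

For example, constant insertion cost and unbounded $s$ force $d=(n/m)^{\Omega(1)}$ as $n/m\to\infty$. The matching construction also allows a limited use of deletions.

**Theorem 2.** *Fix $0<\varepsilon<1$. For all $4\le s\le n$ there is an $(n,s,O(sn^{\varepsilon}))$ data structure with locality $O(\log\log s)$. It can also reset symbols to zero at the same cost, and it is correct as long as at most $s$ distinct positions are ever set to one.*

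**Corollary 1.** *Fix $\alpha>0$. For large $n$, $s\ge4$ and $sn^{\alpha}\le m\le n^{1-\alpha}$, the optimal locality of an $(n,s,m)$ data structure is $\Theta(\log\log s)$. Moreover, if $d\le2^{\sqrt{\log n}}$, then*
$$u\ge\tfrac14\log\log s-O(1).$$

*Proof.* For achievability, take $\varepsilon=\alpha/2$ in Theorem 2. For the converse, let $d\le 2^{\sqrt{\log n}}$, since otherwise $d$ itself exceeds $\log\log s$. The first alternative of Theorem 1 gives $K^2>\frac12\log s$. The second gives $\alpha\log n\le CK^2(K^2+\sqrt{\log n})$, so $K^4=\Omega(\log n)$. In both cases $K^4=\Omega(\log s)$. ∎

We now turn to source coding. A scheme of rate $R$ has an arbitrary encoder that maps a Bernoulli($p$) sequence $X^n$ to $nR$ cells, a local decoder, and a local updater that is given a position and its new value. All three are deterministic.

A *workload* is a finite sequence of positions fixed in advance. At each step, the named symbol is replaced by an independent Bernoulli($p$) bit. Let $P_e$ be the supremum, over workloads, of the probability that some symbol is decoded wrongly at the end.

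**Theorem 3.** *Fix $0<\alpha<1$ and $c>0$, and let $2^{-\sqrt{\log n}}\le p\le1/\log n$. The optimal locality of a scheme with $R\le p^{\alpha}$ and $P_e\le n^{-c}$ is $\Theta(\log\log\log n)$.*

Without updates, applying [3] to blocks gives constant locality at the same rate and error probability.

*Remark.* The converse needs a large compression ratio, so it does not settle the conjectures of [1], which concern fixed $p$. We also do not determine the optimal locality under unlimited adversarial deletions. Theorem 1 applies to that problem, but Theorem 2 does not.

## III. Achievability

We first store $L$ positions using $O(\log L)$ probes. We then spread $s$ positions over buckets so that each bucket holds only $L=O(\log s)$ of them.

### A. A dictionary for few positions

**Lemma 1.** *Let $r,L\ge2$ be integers. A subset of $[n]$ with at most $L$ elements can be maintained in $O(r(n^{1/r}+L)\log L+L^r)$ bits. Insertion, deletion, membership and reading the size each take $O(r\log L)$ probes.*

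*Proof.* Write each position as a vector in $[q]^r$, where $q=\lceil n^{1/r}\rceil$. In each coordinate the stored vectors take at most $L$ values, and we give these values distinct *names* in $[L]$. The structure has the following components:

- *Name tables:* For each coordinate, a table lists the name of each of the $q$ values, or $0$ if it has none.
- *Reference counts:* For each coordinate and name, we store how many vectors use that name.
- *Free names:* For each coordinate, the unused names are kept on a stack.
- *Membership array:* A bit array indexed by $[L]^r$ marks the name vectors of the stored positions.
- *Size counter:* This holds the number of stored positions.

A query reads the $r$ names of its position. It answers no if one of them is $0$, and otherwise returns the corresponding bit of the array.

An insertion gives a free name to each unnamed coordinate, increments the counts and sets the bit. A deletion clears the bit, decrements the counts and releases every name whose count reaches zero. Each operation accesses $O(r)$ fields of $O(\log L)$ bits. ∎

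### B. Assigning positions to buckets

Fix $r\ge2$ and put
$$\Delta=r+1,\qquad N=\lceil 8sn^{1/r}\rceil,\qquad L=2\Delta(\lfloor\log s\rfloor+1).$$

**Lemma 2.** *There are sets $\Gamma(i)\subseteq[N]$, $i\in[n]$, each of size at most $\Delta$, such that:*

1. *$|\bigcup_{i\in S}\Gamma(i)|\ge|S|$ whenever $|S|\le s$;*
2. *each element of $[N]$ lies in at most $D=6\Delta n/N+\log(4N)$ of the sets.*

*Proof.* Form each $\Gamma(i)$ from $\Delta$ independent uniform samples. The first property fails for some $S$ of size $j$ with probability at most
$$n^j\Big(\frac{eN}{j}\Big)^j\Big(\frac jN\Big)^{\Delta j}\le\Big(\frac e{8^r}\Big)^j .$$
These terms sum to less than $1/4$. By the Chernoff bound, a given element violates the second property with probability at most $2^{-D}\le1/(4N)$. ∎

The data structure consists of $N$ *buckets*, each a copy of the dictionary of Lemma 1.

*1) Local decoding.* Output one if some bucket in $\Gamma(i)$ contains $i$, and zero otherwise.

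*2) Local update.* First delete $i$ from the bucket that contains it, if there is one. If the new value is one, insert $i$ into a smallest bucket of $\Gamma(i)$. If all these buckets already hold $L$ positions, store nothing.

Both algorithms use $O(r^2\log L)$ probes. Call an update with value one an *attempt*, and say that it is *refused* if nothing is stored. A symbol is decoded wrongly only if its latest update was a refused attempt.

**Lemma 3.** *Every refused attempt is the root of a tree of $s+1$ attempts at distinct positions with the following property. Each child is the last update of its position before its parent, and the sets $\Gamma$ of child and parent intersect.*

*Proof.* The *height* of an attempt is one plus the size of the smallest bucket available to it. A refused attempt has height $L+1$. Among the positions in a bucket at any moment, the one with the $k$-th oldest placement was placed by an attempt of height at least $k$.

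We grow the tree in rounds. Suppose that after $j$ rounds it has a set $S$ of positions with $2^j\le|S|\le s$, and that all its attempts have height at least $h=L+1-2\Delta j$. Then $h-1\ge2\Delta$.

Every bucket in $\bigcup_{i\in S}\Gamma(i)$ held at least $h-1$ positions at the time of some attempt of the tree to which it was available. The $2\Delta$ newest of these were placed at height at least $h-2\Delta$. There are at least $|S|$ such buckets, and a position can occur in at most $\Delta$ of them. We therefore find at least $2|S|$ distinct positions.

For each of these positions that is not yet in the tree, add the attempt that placed it as a child of the attempt at whose time it was found. This completes round $j+1$. Once the tree has more than $s$ attempts, remove leaves until $s+1$ remain. ∎

### C. Proof of Theorem 2

Take $r=\lceil3/\varepsilon\rceil$. By Lemma 3, no attempt is refused if at most $s$ distinct positions are ever set to one. The locality is $O(\log L)=O(\log\log s)$. The space is $O(sn^{2/r}\log^r n)=O(sn^{\varepsilon})$. ∎

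### D. Achievability in Theorem 3

Let $s=\lceil(c+1)\log n\rceil$, $b=\lfloor s/(8p)\rfloor$ and $\varepsilon=(1-\alpha)/4$. For large $n$ we have $s\le b\le p^{-3}$ and $b=o(n)$.

Split the source into blocks of length $b$, padding the last one. Store each block in the structure above, with $b$ in place of $n$. The encoder writes the $n$ symbols into the empty structures using the local updater. The locality is $O(\log\log\log n)$, and for large $n$ the rate is
$$O(sb^{\varepsilon}/b)=O(p^{1-3\varepsilon})\le p^{\alpha}.$$

Fix a workload and a position, and consider the last update of that position. If it is refused, Lemma 3 gives a tree. There are at most $4^s$ tree shapes, and at most $\Delta D$ choices for the position of each child.

The shape and the positions determine which $s+1$ updates occur in the tree. These updates all have value one with probability $p^{s+1}$. Furthermore,
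$$pD=6\Delta\,\frac{pb}N+p\log(4N)=O\Big(b^{-1/r}+p\log\frac1p\Big)=o(1).$$
A refusal thus has probability at most $(4\Delta Dp)^s\le2^{-s}$, and $P_e\le n2^{-s}\le n^{-c}$. ∎

## IV. Lower bounds on simultaneous locality

We construct a short sequence of insertions in which one position is inserted and its cells are then restored to their previous contents by inserting other positions. The decoder of that position cannot tell that it was inserted.

The difficulty is that the updater can use shared cells, such as counters, to change its behavior as insertions accumulate. We exploit the fact that it has at most $2^u$ execution paths. Once a path has occurred, we can prepare many other positions to repeat it later.

Throughout this section, let
$$K=2^u,\qquad\Lambda=2^{K^2+K},\qquad\gamma=\frac{2^{-K}}{2K},\qquad\lambda=\frac{2K(K\Lambda+d)}\gamma .$$
Lemmas 4–6 assume that
$$n>m\,(4K)^K(\lambda K^2)^{K^2}. \tag{1}$$
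Since $\log\lambda=O(K^2+\log d)$, the failure of (1) implies, for an absolute constant $C$,
$$\log(n/m)\le CK^2(K^2+\log d). \tag{2}$$

### A. A regular family of positions

The insertion of $i$ is a decision tree of depth at most $u$. Each inner node either reads a cell and branches, or writes a constant into a cell. The tree has at most $K-1$ inner nodes and at most $K$ leaves.

List the distinct cells named in the tree, in breadth-first order, as $c_1(i),\dots,c_\kappa(i)$, where $\kappa\le K-1$. We call the indices $1,\dots,\kappa$ *slots*. The contents of these cells form the *view* of $i$.

Replacing each cell by its slot gives the *shape* of the tree. There are at most $(3K+1)^{K-1}\le(4K)^K$ shapes. We also introduce a dummy slot by setting $c_0(i)=i$.

Consider a family of positions with a common shape.

- Slot $k$ *determines* slot $l$ if $c_k(i)=c_k(i')$ implies $c_l(i)=c_l(i')$.
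- Slot $k$ *scatters* slot $l$ if, among the positions with any given value of $c_k$, at most a fraction $1/\lambda$ have any given value of $c_l$.

**Lemma 4.** *There is a nonempty family $\mathcal F$ with a common shape in which every slot $k\ge1$ scatters slot $0$, and either determines or scatters each slot $l\ge1$.*

*Proof.* Start with the positions of the most common shape. Let $P$ be the set of pairs $(k,l)$, with $k\ge1$ and $l\ge0$, such that $k$ does not determine $l$. Then $|P|<K^2$.

Repeat the following step as long as possible. Find $(k,l)\in P$ and values $a,a'$ such that more than a fraction $1/\lambda$ of the remaining positions with $c_k=a$ have $c_l=a'$. Remove all positions with $c_k=a$, and put those with $c_l=a'$ on a pile labeled $(k,l)$.

If no position remains, some pile contains at least a fraction $1/(\lambda K^2)$ of the family. Within that pile, $k$ determines $l$. We restart with this pile as the family, which makes $P$ strictly smaller.

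There are fewer than $K^2$ restarts. By (1), every family from which we start therefore has more than $m$ positions, so all pairs $(k,0)$ belong to $P$.

Eventually the removal stops with a nonempty remainder, which we take as $\mathcal F$. In it, the pairs of $P$ scatter and all other pairs determine. ∎

Fix $\mathcal F$. Determination is transitive. Group the slots $1,\dots,\kappa$ into *types*, where two slots have the same type if they determine each other. Let $A(g)$ be the set of types determined by type $g$, including $g$ itself. Number the types so that $h\le g$ for all $h\in A(g)$.

If type $g$ has $\beta_g$ slots, its *values* are the strings in $\{0,1\}^{\beta_g}$. A view $w$ consists of one value $w_g$ for each type.

Let $\theta$ be a leaf of the common shape that is reached by some view. The views that reach $\theta$ form a subcube, and hence a product over the types. We call a value *compatible* with $\theta$ if it lies in the corresponding factor. The writes on the path to $\theta$ turn a compatible value $a$ into a value that we denote by $\theta(a)$.

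### B. Hiding an insertion

We first work in an idealized setting where positions share cells only when they are forced to.

A *gadget* consists of *nodes* and *registers*. Each node has one register of each type, and a register holds a value of its type. A gadget is built from a single node, the *root*, by repeatedly attaching new nodes.

To *attach a node at a register $y$* of type $g$, take a node $e$ that contains $y$. The new node shares the registers of $e$ whose types lie in $A(g)$. It receives new registers of all other types.

The shared registers other than $y$ are said to be *above* $y$. By transitivity, they do not depend on the choice of $e$, and anything above one of them is also above $y$. Their types are smaller than $g$.

To *execute* a node is to run the common shape on its registers.

**Lemma 5.** *For every view $v$ there are a gadget with at most $\Lambda$ nodes, an order of its nodes, and a view $w$ with the following property. If all nodes start with view $v$ and are executed once each in this order, then the root has view $w$ both just before its own execution and at the end.*

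*Proof.* The proof has four steps.

*1) A sequence of views.* Put $w^0=v$. We define views $w^1,w^2,\dots$ and write $\theta_j$ for the leaf reached by $w^j$.

Given $w^0,\dots,w^{j-1}$, we define a directed graph $H^j_g$ on the values of type $g$, and a set $B^j_g$ of such values, in increasing order of $g$. The graph has an edge $a\to\theta(a)$ whenever

- $\theta\in\{\theta_0,\dots,\theta_{j-1}\}$ and $a$ is compatible with $\theta$, and
- for every $h\in A(g)\setminus\{g\}$, some value in $B^j_h$ is compatible with $\theta$.

Let $B^j_g$ be a strongly connected component of $H^j_g$ that is reachable from $w^{j-1}_g$ and has no outgoing edge. Then choose any $w^j\in\prod_gB^j_g$.

Stop at the first $J$ for which $\theta_J\in\{\theta_0,\dots,\theta_{J-1}\}$. There are at most $K$ leaves, so $1\le J\le K$.

*2) Moves.* Fix $1\le j\le J$, and call a register of type $g$ *settled* if its value lies in $B^j_g$.

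A *move* at a register $y$ uses a leaf $\theta\in\{\theta_0,\dots,\theta_{j-1}\}$. It is allowed if $y$ and all registers above $y$ hold values compatible with $\theta$. It applies $\theta$ to these registers and changes nothing else.

Define
$$M_g=(2^{\beta_g}-1)\Big(1+\sum_{h<g}M_h\Big).$$
By induction, $1+\sum_{h\le g}M_h=2^{\beta_1+\dots+\beta_g}$. Hence $\sum_gM_g=2^\kappa-1$.

**Claim A.** *Suppose that $y$ has type $g$ and that all registers above it are settled. Then $y$ can be given any value reachable from its current value in $H^j_g$, using at most $M_g$ moves. The moves are made at $y$ or above it, and the registers above $y$ remain settled.*

We use induction on $g$. Follow a path of at most $2^{\beta_g}-1$ edges.

To traverse an edge arising from $\theta$, first give each register above $y$ a settled value compatible with $\theta$. Such a value exists by the definition of $H^j_g$. The induction hypothesis lets us reach it, because each $B^j_h$ is strongly connected. We treat these registers in decreasing order of type, so neither $y$ nor a register already treated is disturbed.

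Now make the move at $y$. Consider a register above $y$, of type $h$. Since $A(h)\subseteq A(g)\setminus\{g\}$, the move takes it along an edge of $H^j_h$, so it remains settled. Each edge of the path costs at most $1+\sum_{h<g}M_h$ moves. This proves Claim A.

Let $Y$ be a set of registers in a gadget with $T$ nodes, and suppose that $Y$ contains everything above its members. There are at most $T$ registers of each type. Hence each of the following takes at most $(2^\kappa-1)T$ moves, all made within $Y$.

- **(a)** If the registers of $Y$ hold their values from $w^{j-1}$, we can settle them all. Apply Claim A in increasing order of type.
- **(b)** If the registers of $Y$ are settled, we can give them all their values from $w^j$. Apply Claim A in decreasing order of type.

*3) Implementing moves by executions.* Consider a move at $y$ with leaf $\theta_l$. Attach a node at $y$, and suppose that its new registers hold their values from $w^l$. When the move is allowed, all registers of this node are compatible with $\theta_l$. Executing the node therefore performs the move, and otherwise affects only its own new registers. We call such a node a *helper*.

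The helpers themselves must be prepared beforehand. Call a labeling of the registers by integers *monotone* if every register above $y$ has a label at least that of $y$.

**Claim B.** *Let $0\le j\le J$, and take a gadget with $T$ nodes and a monotone labeling by $\{0,\dots,j\}$. It can be extended to a gadget with at most $2^{Kj}T$ nodes so that the following holds. Starting from view $v$ everywhere, executing the added nodes once each in a suitable order leaves every original register with label $l$ holding its value from $w^l$.*

For $j=0$ there is nothing to do. For $j\ge1$, let $Y$ be the set of registers with label $j$. By monotonicity, it contains everything above its members.

By (a) and (b), there is a sequence of at most $2(2^\kappa-1)T$ moves that takes $Y$ from its values in $w^{j-1}$ to its values in $w^j$. Attach one helper for each move. The gadget now has at most $2^{\kappa+1}T\le2^KT$ nodes.

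Relabel $Y$ with $j-1$. If a helper is to use $\theta_l$, give its new registers the label $l\le j-1$. This labeling is monotone, because a register above a new register is either a new register of the same helper or a member of $Y$.

Apply the induction hypothesis to the enlarged gadget. After the resulting executions, $Y$ holds its values from $w^{j-1}$, the other original registers hold their required values, and all helpers are prepared but not yet executed.

Now execute the helpers in the order of the moves. This gives $Y$ its values from $w^j$ and changes no other original register. This proves Claim B.

*4) Conclusion.* Take $j=J$, and suppose that the root is executed with view $w^J$. It follows the leaf $\theta_J$, which belongs to $\{\theta_0,\dots,\theta_{J-1}\}$. Every component of $w^J$ is settled and compatible with $\theta_J$. Hence each register of the root moves along an edge of its graph $H^J_g$ and remains settled.

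By (b), at most $2^\kappa-1$ moves restore the view $w^J$. Attach helpers for these moves to the root. Label the registers of the root with $J$, and label the new registers of each helper according to its leaf, as before.

Claim B extends this gadget to one with at most $2^{KJ}2^\kappa\le\Lambda$ nodes. Execute the added nodes, then the root, and then the helpers. The root has view $w=w^J$ just before its execution and at the end. ∎

### C. Placing the gadget in memory

Given a view $v$, assign positions to the nodes of the gadget of Lemma 5 at random, in the order in which the nodes were attached.

- The root receives a uniform element of $\mathcal F$.
- A node attached to $e$ at a register of type $g$ receives a uniform element among the positions of $\mathcal F$ that have the same cells of type $g$ as the position of $e$.

Listing these positions in execution order gives a random sequence $I(v)$. Its distribution does not depend on the memory content.

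**Lemma 6.** *Let $\sigma$ be a memory content. Suppose that all positions in $\mathcal F'\subseteq\mathcal F$ have view $v$ under $\sigma$, and that $|\mathcal F'|\ge2^{-K}|\mathcal F|$. With probability at least $(\gamma/2)^\Lambda$, both of the following hold:*

1. *$I(v)$ consists of distinct elements of $\mathcal F'$.*
2. *If $I(v)$ is inserted starting from $\sigma$, the decoder of the root position gives the same output just before that position is inserted and at the end.*

*Proof.* For a slot $k\ge1$ and a cell $a$, call $\{i\in\mathcal F:c_k(i)=a\}$ a *class*. Whenever $\mathcal F'$ contains a nonzero fraction less than $\gamma$ of some class, delete those positions from $\mathcal F'$.

Each class causes at most one deletion, so at most $K\gamma|\mathcal F|=2^{-K}|\mathcal F|/2$ positions are lost. The remainder $\mathcal F''$ contains at least a fraction $\gamma$ of $\mathcal F$, and at least a fraction $\gamma$ of every class that it meets.

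The root position $i$ lies in $\mathcal F''$ with probability at least $\gamma$. Let $\sigma^*$ be obtained from $\sigma$ by changing the view of $i$ to the view $w$ of Lemma 5. Let $Q$ be the set of at most $d$ cells that the decoder of $i$ reads on $\sigma^*$.

Call the assignment of a later node *good* if its position lies in $\mathcal F''$, differs from all earlier positions, and the cells of its new registers avoid both $Q$ and all cells of earlier positions.

Suppose that the root position is in $\mathcal F''$, that all assignments so far are good, and that the next node is attached at type $g$. Its position lies in $\mathcal F''$ with probability at least $\gamma$. The slots of type $g$ scatter slot $0$ and every slot whose type is outside $A(g)$. There are at most $K$ such slots, each with at most $K\Lambda+d$ forbidden values. The assignment is therefore good with probability at least
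$$\gamma-\frac{K(K\Lambda+d)}{\lambda}=\frac\gamma2 .$$

So with probability at least $(\gamma/2)^\Lambda$, the root position is in $\mathcal F''$ and all later assignments are good. In that case, shared registers correspond to the same cells by determination, and distinct registers correspond to disjoint sets of cells. The insertions thus behave exactly like the executions in Lemma 5.

At both times in question, $i$ has view $w$. No cell of $Q$ outside the cells of $i$ has been touched. The memory therefore agrees with $\sigma^*$ on $Q$ at both times, and the decoder gives the same output. ∎

### D. Proof of Theorem 1

If (1) fails, then (2) holds and we are done. Suppose that (1) holds and $s\ge\Lambda$.

Let $\sigma$ be the initial memory content, and let $v$ be the most common view in $\mathcal F$. Lemma 6 gives a sequence of at most $\Lambda$ insertions at distinct positions. The decoder of one of these positions gives the same output before it is inserted and at the end. One of the two outputs is wrong, which is a contradiction. ∎

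### E. The converse in Theorem 3

Take $m=nR$, and regard an update with value one as an insertion. Suppose first that (1) holds. Choose a view $v$ uniformly and use $I(v)$ as the workload. This choice is independent of all source symbols.

Since $p\le1/2$, with probability at least $1/2$ the initial sequence is zero on at least half of $\mathcal F$. In that case, under the initial codeword, at least $2^{-\kappa}|\mathcal F|/2\ge2^{-K}|\mathcal F|$ of these zero positions have a common view. Take them as $\mathcal F'$. Then:

- the chosen $v$ equals their common view with probability at least $2^{-K}$;
- the conclusion of Lemma 6 then holds with probability at least $(\gamma/2)^\Lambda$;
- all new values equal one with probability at least $p^\Lambda$.

When all these events occur, the root symbol changes from zero to one while the output of its decoder is the same at the two times. So there is an error either just before the root is updated or at the end.

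Averaging over the workload and over these two stopping times gives
$$P_e\ge2^{-K-2}(\gamma p/2)^\Lambda\ge p^{6K\Lambda}.$$
Since $P_e\le n^{-c}$ and $p\ge2^{-\sqrt{\log n}}$, we get $6K\Lambda\ge c\sqrt{\log n}$. Hence $K^2=\Omega(\log\log n)$.

If instead (1) fails, then (2) and $R\le(\log n)^{-\alpha}$ give
$$\alpha\log\log n\le CK^2(K^2+\log d).$$

In both cases $t=\max(d,u)$ satisfies $16^t=\Omega(\log\log n)$. Therefore $t\ge\frac14\log\log\log n-O(1)$. ∎

## References

[1] S. Vatedka, V. Chandar and A. Tchamkerten, "$O(\log\log n)$ worst-case local decoding and update efficiency for data compression," arXiv:2001.08679, 2020.

[2] S. Vatedka and A. Tchamkerten, "Local decode and update for big data compression," *IEEE Trans. Inf. Theory*, vol. 66, no. 9, 2020.

[3] H. Buhrman, P. B. Miltersen, J. Radhakrishnan and S. Venkatesh, "Are bitvectors optimal?" *SIAM J. Comput.*, 2002.

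[4] A. Mazumdar, V. Chandar and G. W. Wornell, "Local recovery in data compression for general sources," *ISIT*, 2015.

[5] A. Montanari and E. Mossel, "Smooth compression, Gallager bound and nonlinear sparse-graph codes," *ISIT*, 2008.

[6] A. Makhdoumi, S.-L. Huang, M. Médard and Y. Polyanskiy, "On locally decodable source coding," arXiv:1308.5239, 2013.

[7] S. Yingchareonthawornchai and G. Zuzic, "Constant-time dynamic dictionaries need randomness," arXiv:2612.15100, 2026.

[8] "Nearly tight bounds for deterministic dynamic dictionaries," arXiv:2612.29784, 2026.

[9] T. Li, J. Liang, H. Yu and R. Zhou, "Tight cell-probe lower bounds for dynamic succinct dictionaries," arXiv:2306.02253, 2023.

[10] G. S. Frandsen, P. B. Miltersen and S. Skyum, "Dynamic word problems," *J. ACM*, 1997.

[11] Z. Füredi, "On finite set-systems whose every intersection is a kernel of a star," *Discrete Math.*, 1983.

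[12] J. Esparza, P. Ganty and R. Majumdar, "Parameterized verification of asynchronous shared-memory systems," *J. ACM*, 2016.

[13] Y. Azar, A. Z. Broder, A. R. Karlin and E. Upfal, "Balanced allocations," *SIAM J. Comput.*, 1999.

[14] M. Berger, E. R. Hansen, R. Pagh, M. Pătraşcu, M. Ružić and P. Tiedemann, "Deterministic load balancing and dictionaries in the parallel disk model," *SPAA*, 2006.

[15] R. Cole, A. Frieze, B. M. Maggs, M. Mitzenmacher, A. W. Richa, R. K. Sitaraman and E. Upfal, "On balls and bins with deletions," *RANDOM*, 1998.

[16] R. M. Karp, R. E. Miller and A. L. Rosenberg, "Rapid identification of repeated patterns in strings, trees and arrays," *STOC*, 1972.

[17] M. A. Bender, A. Conway, M. Farach-Colton, W. Kuszmaul and G. Tagliavini, "Tiny pointers," *SODA*, 2023.

[18] B. H. Bloom, "Space/time trade-offs in hash coding with allowable errors," *Commun. ACM*, 1970.
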